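# The cost of unreliable computation in decentralized stochastic optimization: an $\epsilon^{-5/4}$ regime and three power means

Claude

*Autonomous unpublished manuscript*

***Abstract*—** A network of $m$ nodes minimizes the average of $L$-smooth non-convex functions, with initial gap $\Delta$, gradient noise variance $\sigma_g^2$ and heterogeneity $\sigma_G^2$. In each time slot, each node independently manages to compute one stochastic gradient with a known probability $\theta$. We count slots, and do not charge for the noisy communication between them. We show that the minimax number of slots needed to reach mean-squared gradient norm $\epsilon$ is

$$\Theta\left(\frac{L\Delta}{\epsilon}\left[1+\frac1{m\theta}\left(\frac{\sigma_g^2}{\epsilon}+\min\left\{\frac{\sigma_G^2}{\epsilon},\ \sqrt m\Big(\frac{\sigma_g^2}{\epsilon}\Big)^{1/4}\right\}\right)\right]\right).$$

This holds up to absolute constants, over all randomized algorithms in unrestricted dimension, whenever $\sigma_g^2/\epsilon\ge\log^2 2m$ and $L\Delta/\epsilon\gtrsim\sqrt{m\log 2m}$. The last term, of order $\epsilon^{-5/4}$, arises from an interaction between gradient noise and heterogeneity. It disappears if an available node can compute two gradients. For unequal probabilities $\theta_i$, unrestricted heterogeneity and $L\Delta/\epsilon\gtrsim m$, we determine the complexity up to powers of $\log m$. It is governed by the power means of orders $1/2$, $1$ and $2$ of the waiting times $1/\theta_i$.

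***Index Terms*—** Decentralized optimization, stochastic gradients, non-convex optimization, unreliable computation, lower bounds.

## I. Introduction

We consider $m$ nodes that cooperate to find a stationary point of $f=\frac1m\sum_i f_i$, where only node $i$ can compute stochastic gradients of $f_i$. Such systems suffer from noisy links, and from nodes that fail to finish their computations [1], [2]. Mukherjee and Chakraborty [1] model the second problem by letting a node compute one stochastic gradient per iteration with probability $\theta$. They show that noisy consensus with stochastic gradient descent tolerates a small $\theta$, because channel noise already slows that algorithm down.

This leaves open how much unreliable computation costs the *best* algorithm. To describe what is known, put

$$\Lambda=\frac{L\Delta}{\epsilon},\qquad s_g=1+\frac{\sigma_g^2}{\epsilon},\qquad s_G=\frac{\sigma_G^2}{\epsilon},\tag{1}$$

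and write running times as $\Lambda(1+b/(m\theta))$. Thus $b$ is the number of gradients that the network must collect per descent step.

The estimator of [1] gives $b=s_g+s_G$. Storing past gradients removes the dependence on heterogeneity. SAGA gives $b=m^{2/3}$ for exact gradients [3], and SCAFFOLD [4] with momentum gives $b=s_g+m^{2/3}$ for stochastic gradients [5]. The recursive methods SPIDER [6] and PAGE [7] reach $b=\sqrt m$ for exact gradients, and extend to partial participation [8], but they evaluate each sampled node at two points.

The known lower bounds correspond to $b\gtrsim s_g$ [9], [10] and, for unrestricted heterogeneity, to $b\gtrsim\sqrt m$ [6], [11]. When $1\ll s_g\ll m^{2/3}$, there is therefore a gap between $s_g+\sqrt m$ and $m^{2/3}$. We show that neither is the answer. Our contributions are as follows.

**(i).** For equal probabilities, the optimal value is $b\asymp s_g+\min\{s_G,\sqrt m\,s_g^{1/4}\}$, provided that $s_g\ge\log^2 2m$ and $\Lambda\gtrsim\sqrt{m\log 2m}$ (Theorem 1). The lower bound covers all randomized algorithms, even with perfect communication. The matching algorithm runs over noisy links and stores a constant number of vectors per node.

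**(ii).** The term $\sqrt m\,s_g^{1/4}$ is caused by the timing of the computations. If gradients can be computed in pairs, at the same average rate, then $b\lesssim s_g+\sqrt m$ (Proposition 1). The two models can differ by a factor of order $m^{1/8}$.

**(iii).** For arbitrary probabilities, unrestricted heterogeneity and $\Lambda\gtrsim m$, we find the complexity up to logarithms (Theorem 2). Its leading term involves the power mean of order $1/2$ of the waiting times. For comparison, Tyurin and Richtárik [12] obtain the arithmetic mean when computation times are deterministic and only $f$ is assumed smooth.

| Reference | Gradients | Oracle calls per activation | Bound on $b$ |
|---|---|---|---|
| Estimator of [1], batched | Stochastic | 1 | $O(s_g+s_G)$ |
| [5] | Stochastic | 1 | $O(s_g+m^{2/3})$ |
| [6], [7] | Exact | 2 | $O(\sqrt m)$ |
| [10] | Stochastic | 1 or 2 | $\Omega(s_g)$ |
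| [11], for $\sigma_G=\infty$ | Exact | 1 or 2 | $\Omega(\sqrt m)$ |
| This work, under the conditions in (i) | Stochastic | 1 | $\Theta(s_g+\min\{s_G,\sqrt m\,s_g^{1/4}\})$ |

TABLE I: Gradients per descent step. Results for fixed-size sampling are translated using the sample size $m\theta$.

Our algorithm uses gradient differences as in [6], [7], an extrapolation resembling that of Lan and Zhou [13], and inverse-probability weights [14]. Our lower bound follows the chain principle of [9], [10] and uses Gaussian conditioning as in [15]. Hiding a weak signal in many individually smooth components is also the theme of [11].

**Notation.** We write $\|\cdot\|$ for the Euclidean and spectral norms. The letters $c$ and $C$ denote positive absolute constants that may change from line to line. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide such constants.

## II. Problem Formulation

### A. The Decentralized Stochastic Optimization Problem

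The objective is $f=\frac1m\sum_{i=1}^m f_i$ on $\mathbb R^d$. We make the same assumptions on it as [1].

**Assumption 1.** Each $\nabla f_i$ is $L$-Lipschitz, and $f(0)-\inf f\le\Delta$.

**Assumption 2.** An oracle call by node $i$ at $x$ uses a fresh independent seed. It returns $g$ with $E[g]=\nabla f_i(x)$ and $E\|g-\nabla f_i(x)\|^2\le\sigma_g^2$.

**Assumption 3.** For all $x$, $\frac1m\sum_i\|\nabla f_i(x)-\nabla f(x)\|^2\le\sigma_G^2$. We allow $\sigma_G=\infty$.

### B. Network and Communication Noise Model

The nodes form a connected undirected graph of diameter $D$. Each message is received with additive noise. Conditionally on the past and on the message, this noise has mean zero and second moment at most $\sigma_c^2$. It is generated from the transmitted messages and from seeds independent of all other randomness.

### C. Availability Model

In each slot, node $i$ is *available* with probability $\theta_i>0$, independently of everything else. The available nodes act simultaneously, and each may make one oracle call at any point. Availability is visible to all nodes, although our algorithms use this only to end their initialization.

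Any finite number of messages may be exchanged between slots. This differs from [1], where each iteration has one exchange, and it isolates the cost of computation.

**Definition 1.** An algorithm knows the parameters above, stops after a possibly random number $K$ of slots, and outputs $\hat x_i$ at node $i$. It is *$\epsilon$-accurate* if, on every instance and for every $i$,

$$E\|\nabla f(\hat x_i)\|^2\le\epsilon,\qquad E\|\hat x_i-\hat x_1\|^2\le\epsilon.$$

We denote by $K^*$ the infimum, over $\epsilon$-accurate algorithms, of the supremum of $E[K]$ over all dimensions and instances.

## III. Proposed Method and Main Results

### A. Algorithm Description

Node 1 runs gradient descent using estimates supplied by a *tracker*. A tracker works with a set $U$ of $k$ nodes, each available with probability at least $\theta$, and with a tolerance $\nu>0$. It receives points $w_0=0,w_1,\dots$ one at a time. For each point it estimates $\nabla f_U(w_t)$, where $f_U=\frac1k\sum_{i\in U}f_i$. Its parameters are

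$$\kappa=1+\frac{\sigma_g^2}{\nu^2},\qquad h=\Big\lceil\frac\kappa k\Big\rceil,\qquad r=\Big\lceil\sqrt{\kappa/h}\Big\rceil,$$

$$q=\min\Big\{\frac12,\ \frac\kappa k+\sqrt{\frac{r+\log 2k}{k}}\Big\},\qquad p=1-(1-q)^r.\tag{2}$$

*Rounds.* A *round* lasts $\lceil 4hq/\theta\rceil$ slots, during which each node works on a single point. A node is available at least $h$ times in a round with probability at least $q$. For $h=1$ this follows from $1-e^{-4q}\ge q$. For $h>1$ we have $q=1/2$, and a binomial variable of mean at least $2h$ has median at least $h$.

Using a private coin, each node thins this event to probability exactly $q$. When the thinned event occurs, the node *succeeds*, and its result is the average of $h$ oracle answers. A *long round* consists of $r$ rounds on one point, with the first result kept. It succeeds with probability $p$.

*Communication.* Points are broadcast, and sums are collected, along a shortest-path tree rooted at node 1. Each transmission is repeated $1+\lceil D^2(1+L^2)\sigma_c^2/\nu^2\rceil$ times, and the receiver averages. A broadcast path has at most $D$ edges, and collecting from $U$ uses at most $kD$ edges. By Minkowski's inequality, a node's copy of a point has mean-squared error at most $\nu^2/(1+L^2)$. Likewise, a collected average has mean-squared error at most $\nu^2$. Nodes always compute at their own copies.

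The calls to the tracker are grouped into blocks of length $r$. Block $j$ has the checkpoint $\bar w_j=w_{jr}$.

---

**Algorithm 1** (tracker)

**Initialization:** Wait until each $i\in U$ has made $h$ oracle calls at $0$. Set $G_i$ and $R_i$ to their average, set $a_i=0$, and leave $G_i'$ empty.

**For** $t=jr+u$, with $0\le u<r$:

1. Broadcast $w_t$.
2. If $u=0$ and $j\ge1$, run three long rounds.
   - (A) Each node works on $\bar w_j$. On success, it stores the result as $G_i$, sets $a_i=j$ and erases $G_i'$.
   - (B) Each node with $a_i\ge1$ and no $G_i'$ works on $\bar w_{a_i-1}$. On success, it stores the result as $G_i'$.
   - (C) Each node erases $R_i$, becomes *unexposed*, and works on $\bar w_j$. On success, it stores the result as $R_i$.
3. Run one round on $w_t$. Set $I_i=1$ if node $i$ holds $R_i$ and succeeds, and call its result $H_i$. Otherwise set $I_i=0$.
4. Set $\pi_i=q$ if $j=0$ or node $i$ is exposed. Otherwise set $\pi_i=q\,\frac{p(1-q)^u}{1-p+p(1-q)^u}$. Form
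$$v_{i,t}=\underbrace{G_i+\frac{1-p}{p}\cdot\frac{G_i-G_i'}{1-(1-p)^{j-a_i+1}}}_{\text{slow part}}+\underbrace{\frac{I_i}{\pi_i}(H_i-R_i)}_{\text{fast part}},\tag{3}$$
omitting any term whose vectors are missing. If $I_i=1$, node $i$ now becomes *exposed*.
5. Node 1 collects $\frac1k\sum_{i\in U}v_{i,t}$ and returns the received value $v_t$.

---

The slow part estimates the gradient at the checkpoint. Its extrapolation compensates, on average, for the nodes whose $G_i$ is stale.

The fast part estimates the change since the checkpoint. It reuses one random set of reference gradients for $r$ steps, although the iterates come to depend on that set. The weights $\pi_i$ prevent a selection bias: they are the success probabilities given only what the transmitted messages can have revealed.

### B. Complexity Results

Below, $C_0$ is a sufficiently large absolute constant, and

$$b=s_g+\min\{s_G,\sqrt m\,s_g^{1/4}\},\qquad b^+=s_g+\min\big\{s_G,\sqrt m\,\big(s_g^{1/4}+\sqrt{\log 2m}\big)\big\}.\tag{4}$$

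**Theorem 1.** *Let Assumptions 1–3 hold, let $\theta_i=\theta$ for all $i$, and let $\Lambda\ge C_0\sqrt{m\log 2m}$. Then*

$$c\,\Lambda\Big(1+\frac{b}{m\theta}\Big)\le K^*\le C\,\Lambda\Big(1+\frac{b^+}{m\theta}\Big).\tag{5}$$

*In particular, $K^*\asymp\Lambda(1+b/(m\theta))$ whenever $s_g\ge\log^2 2m$.*

For unequal probabilities, put $\tau_i=1/\theta_i$ and $M_\alpha=\big(\frac1m\sum_i\tau_i^\alpha\big)^{1/\alpha}$.

**Theorem 2.** *Let Assumptions 1 and 2 hold, let $\sigma_G=\infty$, and let $\Lambda\ge C_0m$. For arbitrary $\theta_1,\dots,\theta_m\in(0,1]$, define*

$$\mathcal K=\Lambda\Big(1+\frac{s_g}{m}M_{1/2}+\frac{s_g^{1/4}}{\sqrt m}M_1+\frac1{\sqrt m}M_2\Big).\tag{6}$$

*Then $c\,\mathcal K/\log^2 2m\le K^*\le C\,\mathcal K\log^4 2m$.*

Proofs: Given in Section IV.

## IV. Complexity Analysis

### A. Auxiliary Results

**Lemma 1 (Tracking).** Call Algorithm 1 on $N\ge1$ square-integrable points. Suppose that each $w_t$ is a function of the messages of earlier calls and of randomness independent of the tracker's successes and oracle seeds. Put $S_w=\sum_{t=1}^{N-1}E\|w_t-w_{t-1}\|^2$. Then

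$$\sum_{t<N}E\|v_t-\nabla f_U(w_t)\|^2\le C(L^2S_w+N\nu^2),\tag{7}$$

and the expected number of slots is at most

$$CN\Big(1+\frac{\kappa+\sqrt k\,(\kappa^{1/4}+\sqrt{\log 2k})}{k\theta}\Big)+\frac{C\log 2k}{\theta}.\tag{8}$$

Proof: Given in Appendix A.

**Lemma 2 (Descent).** Let $A\ge1$, $T=\lceil32A\Lambda\rceil$ and $\nu^2=\epsilon/(8A^2)$. Let $x_0=0$, $x_{t+1}=x_t-v_t/(2AL)$ and $S=\sum_{t<T}E\|x_{t+1}-x_t\|^2<\infty$. Suppose that

$$\sum_{t<T}E\|v_t-\nabla f(x_t)\|^2\le A^2(L^2S+T\nu^2).\tag{9}$$

Then broadcasting a uniformly chosen $x_t$, $t<T$, with tolerance $\nu$ gives an $\epsilon$-accurate output.

Proof: Given in Appendix A.

All our estimators have bounded weights, so their iterates are square-integrable by induction.

**Lemma 3 (Lower bound).** Let $\theta_i\le\theta$ for all $i$, and let $\Lambda\ge C$. Consider a randomized centralized algorithm that sees all oracle answers. Suppose that it guarantees $E\|\nabla f(\hat x)\|^2\le\epsilon$ under Assumptions 1–3. Then $E[K]\ge c\Lambda(1+b/(m\theta))$ on some instance.

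Proof: Given in Appendix B.

### B. Proof of Theorem 1

The lower bound is Lemma 3. For the upper bound we use the better of two methods.

The first runs Algorithm 1 on all nodes with $w_t=x_t$. By (7), condition (9) holds with an absolute constant $A$. Hence $T\lesssim\Lambda$ and $\kappa\lesssim s_g$. The hypothesis on $\Lambda$ absorbs the last term of (8). This gives the second branch of the minimum in $b^+$.

The second batches the estimator of [1]. All nodes work on $x_t$ for

$$n_0=\Big\lceil\frac{60+(\sigma_g^2+\sigma_G^2)/\nu^2}{m\theta}\Big\rceil$$

slots, and $v_t$ is the sum of all answers divided by $m\theta n_0$. Its expected sampling variance is at most

$$\frac{\sigma_g^2+2\sigma_G^2+2\nu^2+2E\|\nabla f(x_t)\|^2}{m\theta n_0}.$$

Including the two communication errors, $e_t=v_t-\nabla f(x_t)$ satisfies $E\|e_t\|^2\le C\nu^2+\frac1{10}E\|\nabla f(x_t)\|^2$. Since $\|\nabla f(x_t)\|^2\le2\|v_t\|^2+2\|e_t\|^2$, we obtain

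$$E\|e_t\|^2\le C\nu^2+\tfrac14E\|v_t\|^2=C\nu^2+A^2L^2E\|x_{t+1}-x_t\|^2.$$

So (9) holds with an absolute constant $A$. The method uses $Tn_0\lesssim\Lambda(1+(s_g+s_G)/(m\theta))$ slots, which is the first branch. ■

### C. Proof of Theorem 2

Order the nodes so that $\tau_1\ge\dots\ge\tau_m$, and put $M_\alpha^*=\max_k(k/m)^{1/\alpha}\tau_k$. Monotonicity gives $M_\alpha^*\le M_\alpha$. Summing $\tau_k^\alpha\le(m/k)(M_\alpha^*)^\alpha$ over $k$ gives

$$M_\alpha\le(1+\log m)^{1/\alpha}M_\alpha^*.\tag{10}$$

*Lower bound.* Fix $k$ and set $f_i=0$ for $i>k$. The task becomes a $k$-node problem with gap $\Delta m/k$, accuracy $\epsilon m^2/k^2$, and probabilities at most $\theta_k$. Its parameters (1) are $\tilde\Lambda=\Lambda k/m\ge C_0$ and $\tilde s_g\ge\max\{1,s_gk^2/m^2\}$. Lemma 3 gives

$$K^*\gtrsim\Lambda\frac{\tau_k}{m}\big(\tilde s_g+\sqrt k\,\tilde s_g^{1/4}\big)\gtrsim\Lambda\tau_k\Big[\frac{s_g}{m}\Big(\frac km\Big)^2+\frac{s_g^{1/4}}{\sqrt m}\cdot\frac km+\frac1{\sqrt m}\Big(\frac km\Big)^{1/2}\Big].\tag{11}$$

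For $k=m$ it also gives $K^*\gtrsim\Lambda$. Maximize each term over $k$ and apply (10).

*Upper bound.* Let $J=\lfloor\log_2m\rfloor+1$. For $0\le j<J$, define

$$U_j=\{i\le m:2^j\le i<2^{j+1}\},\qquad k_j=|U_j|,\qquad \ell_j=\lfloor m/k_j\rfloor.$$

Give $U_j$ its own tracker, with probability $\theta_{2^j}$ and tolerance $\nu_j=\nu m/k_j$. Call it on $x_t$ whenever $\ell_j$ divides $t$. The trackers use disjoint slots. Let $v_t$ be the sum of their latest outputs, weighted by $k_j/m$.

Since $T\ge m$, tracker $j$ is called $N_j\le2T/\ell_j\le4Tk_j/m$ times. By Cauchy–Schwarz, its points satisfy $S_w\le\ell_jS$. Each output is used for at most $\ell_j$ steps. By (7) and smoothness, the weighted squared error of group $j$, summed over $t$, is therefore at most

$$\frac{k_j^2}{m^2}\Big[C\ell_j\big(L^2\ell_jS+N_j\nu_j^2\big)+2L^2\ell_j^2S\Big]\le C(L^2S+T\nu^2).$$

So (9) holds with $A=CJ$. Consequently $T\lesssim J\Lambda$, and tracker $j$ has $\kappa\lesssim1+J^2s_gk_j^2/m^2$.

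Insert these bounds in (8), and use $k_j\le2^j$. Up to a factor $CJ^3$, tracker $j$ costs at most $\Lambda+\tau_1$ plus the last expression in (11) at $k=2^j$. That expression is at most $\mathcal K$, because $M^*_\alpha\le M_\alpha$. Also $\tau_1\le\sqrt mM_2\le\Lambda M_2/\sqrt m$. Summing over the $J$ trackers finishes the proof. ■

## V. Further Insights and Robustness

*The exponent $1/4$.* The following calculation is only an explanation of the proofs. Suppose that a node computes with probability $q$ per step. About $mrq^2$ nodes have both a current gradient and one from the last $r$ steps. Their differences have second moment of order $\epsilon(s_g+r^2)$. Accuracy $\epsilon$ then requires $mq^2\gtrsim s_g/r+r$. The best choice is $r=\sqrt{s_g}$, which gives $mq\asymp\sqrt m\,s_g^{1/4}$.

*The robustness threshold.* Under the conditions that make Theorem 1 tight, unreliability costs only a constant factor relative to $\theta=1$ exactly when $\theta\gtrsim\min\{1,b/m\}$. Below this threshold, the bound $s_g+s_G$ of the batched estimator of [1] is optimal exactly when $s_G\lesssim s_g+\sqrt m\,s_g^{1/4}$.

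*Stragglers.* As $\epsilon\to0$ with $\sigma_g>0$, the leading term of (6) is $L\Delta\sigma_g^2M_{1/2}/(m\epsilon^2)$. Suppose that one node has waiting time $m^2\tau$ and all the others have $\tau$. Then $M_{1/2}\le4\tau$, although $M_1\ge m\tau$. Such a straggler changes the leading term of (6) by at most a factor of four.

*Computing in pairs.* A second oracle call removes the interaction term, even when the two calls have independent noise.

**Proposition 1.** *Let Assumptions 1 and 2 hold, with $\theta_i=\theta$ and $\Lambda\ge1$. If an available node may make two oracle calls in a slot, there is an $\epsilon$-accurate algorithm with*

$$E[K]\lesssim\Lambda\Big(1+\frac{s_g+\sqrt m}{m\theta}\Big)+\frac{\log 2m}{\theta}.$$

Proof: Given in Appendix A.

For example, take $s_g=\sqrt m$, $\sigma_G=\infty$, $\theta\le m^{-1/2}$ and $\Lambda\ge C_0m$. Pairs arriving with probability $\theta/2$ need $O(\Lambda m^{-1/2}/\theta)$ slots. Single gradients arriving with probability $\theta$ need $\Omega(\Lambda m^{-3/8}/\theta)$ slots, although the average budget is the same.

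**Remark 1.** For a fixed network and fixed problem constants, our methods make $O(1/\epsilon)$ broadcasts and collections, each with $O(1/\epsilon)$ repetitions. They thus use $O(1/\epsilon^2)$ exchanges. We make no optimality claim for communication.

## VI. Conclusion and Future Work

Under random availability, the costs of gradient noise and heterogeneity do not simply add. They produce a third term, which we have matched from above and below. Our bounds differ by up to $\sqrt{\log 2m}$ when $s_g<\log^2 2m$, and by powers of $\log 2m$ for unequal probabilities. We have not treated unequal probabilities with a finite heterogeneity bound, unknown probabilities, or fixed dimension.

## Appendix

### A. Proofs of the Upper-Bound Results

**Proof of Lemma 1.** *Running time.* Each call uses one round. Each block $j\ge1$ uses $3r$ further rounds, which we charge to the $r$ calls of the preceding block. There are thus at most $4N$ rounds.

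From (2), $hq\le\kappa/k+\sqrt{(r+\log2k)/k}$ and $r^2\le4\min\{k,\kappa\}$. By a Chernoff bound and a union bound, initialization takes at most $C(h+\log2k)/\theta$ slots in expectation. Together these give (8).

*Setup.* Define a success indicator for every node in every round, whether or not the node has work to do. These indicators are independent. Assign independent seeds in advance to all averages that might be computed. For each node, these are the initial average, one $H$ per call, and one triple $(G,G',R)$ per block $l\ge1$. Here $G'$ is the average that would be paired with the $G$ of block $l$. All these averages are then defined even when they are not computed. Each has conditional variance at most $\sigma_g^2/h\le r^2\nu^2$.

Let $\gamma_{i,t}$ be the gradient of $f_i$ at node $i$'s copy of $w_t$. Then $E\|\gamma_{i,t}-\nabla f_i(w_t)\|^2\le\nu^2$. For $0\le t-t'\le r$, it follows that

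$$E\|\gamma_{i,t}-\gamma_{i,t'}\|^2\le6\nu^2+3rL^2\sum_{t'<l\le t}E\|w_l-w_{l-1}\|^2.\tag{12}$$

Up to an additive $CN\nu^2$, it suffices to compare $\frac1k\sum_iv_{i,t}$ with $\frac1k\sum_i\gamma_{i,t}$. Put $\mathcal R=L^2S_w+N\nu^2$.

*The slow part.* Fix a node $i$ and a block $j$. For $1\le l\le j$, put $n=j-l+1$ and $\delta_l=\gamma_{i,lr}-\gamma_{i,(l-1)r}$. Let $\xi_l$ and $\xi_l'$ be the oracle errors in the $G$ and $G'$ of block $l$, and let $\xi_0$ be the initial error. With $a_i$ denoting its value in block $j$, define

$$X_l=\mathbf 1\{a_i<l\},\qquad Y_l=\frac{1-p}{p}\cdot\frac{\mathbf 1\{a_i=l\}\,\mathbf 1\{\text{(B) succeeds in one of blocks }l,\dots,j\}}{1-(1-p)^n}.$$

Both depend only on the successes of node $i$ in blocks $l,\dots,j$. Since $\Pr\{a_i=l\}=p(1-p)^{n-1}$,

$$E[X_l]=E[Y_l]=(1-p)^n,\qquad E[Y_l^2]=\frac{(1-p)^{n+1}}{p\,(1-(1-p)^n)}.\tag{13}$$

The slow part minus $\gamma_{i,jr}$ equals $e_i(j)=\sum_{l=0}^je_{i,l}$, where $e_{i,0}=\mathbf 1\{a_i=0\}\xi_0$ and

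$$e_{i,l}=(Y_l-X_l)\delta_l+\mathbf 1\{a_i=l\}\xi_l+Y_l(\xi_l-\xi'_l),\qquad l\ge1.$$

Let $i\ne i'$ and $l\le l'$. Condition on the history up to the broadcast of $\bar w_{l'}$, taken to be empty if $l'=0$. Condition also on all successes and seeds of node $i$. This determines $e_{i,l}$ and the increment $\delta_{l'}$ of node $i'$. By (13) and Assumption 2, $e_{i',l'}$ still has mean zero. Hence the errors of different nodes are orthogonal:

$$E\Big\|\frac1k\sum_ie_i(j)\Big\|^2=\frac1{k^2}\sum_iE\|e_i(j)\|^2.\tag{14}$$

To bound one of them, write

$$e_i(j)=\xi_{a_i}-\sum_lX_l\delta_l+\sum_lY_l(\delta_l+\xi_l-\xi_l').$$

The first term has second moment at most $r^2\nu^2$. For the others, note that $(X_l,Y_l)$ is independent of $(\delta_l,\xi_l,\xi'_l)$. Minkowski's inequality and Young's convolution inequality give

$$\sum_jE\Big\|\sum_lX_l\delta_l\Big\|^2\le\Big(\sum_{n\ge1}(1-p)^{n/2}\Big)^2\sum_lE\|\delta_l\|^2\le\frac4{p^2}\sum_lE\|\delta_l\|^2.$$

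In the third term at most one $Y_l$ is nonzero. For fixed $l$, (13) gives

$$\sum_{j\ge l}E[Y_l^2]\le\frac1p\sum_{n\ge1}\frac1{e^{pn}-1}\le\frac{C\log(2/p)}{p^2}.$$

There are at most $N/r$ blocks $l\ge1$, so (12) yields $\sum_l(E\|\delta_l\|^2+r^2\nu^2)\le Cr\mathcal R$. Each block serves at most $r$ calls, and block 0 contributes at most $Nr^2\nu^2/k$. By (14), the total squared error of the averaged slow parts is at most

$$C\,\frac{r^2\log(2/p)}{kp^2}\,\mathcal R.\tag{15}$$

*The fast part.* Fix $t=jr+u$. Let $\mathcal H$ be generated by the following variables:

- all external randomness, including the channel seeds;
- all oracle seeds, except those of the $H_i$ in calls $t,t+1,\dots$;
- all success indicators, except those of (C) and Step 3 in block $j$;
- the values $I_i$ from the first $u$ calls of block $j$.

Earlier messages depend on the excluded indicators only through these $I_i$. Hence $w_t$, its copies, all $R_i$ and all $\pi_i$ are $\mathcal H$-measurable.

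The conditioning acts separately on each node's indicators, so the current $I_i$ are conditionally independent. An exposed node holds $R_i$, as does every node in block 0. By Bayes' rule, any other node holds it with conditional probability $p(1-q)^u/(1-p+p(1-q)^u)$. Thus $E[I_i\mid\mathcal H]=\pi_i$. Since $1-p\le(1-q)^u$, we also have $\pi_i\ge pq/2$.

The averaged fast part therefore has conditional mean $\frac1k\sum_i(\gamma_{i,t}-R_i)$. This differs from $\frac1k\sum_i(\gamma_{i,t}-\gamma_{i,jr})$ by at most $r^2\nu^2/k$ in mean square. Its expected conditional variance is at most

$$\frac2{k^2pq}\sum_iE\|H_i-R_i\|^2\le\frac C{k^2pq}\sum_i\big(r^2\nu^2+E\|\gamma_{i,t}-\gamma_{i,jr}\|^2\big).$$

Summing over $t$ and using (12), the total squared error of the averaged fast parts is at most

$$C\,\frac{r^2}{kpq}\,\mathcal R.\tag{16}$$

*The parameters.* It remains to bound the fractions in (15) and (16) by constants. If $q=1/2$, this follows from $p\ge1/2$ and $r^2\le4k$.

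Otherwise $kq\ge\kappa\ge r^2/4$ and $kq^2\ge r+\log2k$. Since $1/p\le1+1/(rq)$, the fraction in (16) is at most $r^2/(kq)+r/(kq^2)\le5$.

For (15), if $rq\ge1$ then $p\ge1/2$, and $r^2\le4k$ again suffices. If $rq<1$, then $p\ge rq/2$ and $p\ge q\ge k^{-1/2}$. The fraction is then at most $4\log(2k)/(kq^2)\le4$. This proves (7). ■

**Proof of Lemma 2.** Put $\eta=1/(2AL)$. As in [7], smoothness gives

$$f(x_{t+1})\le f(x_t)-\frac\eta2\|\nabla f(x_t)\|^2-\frac1{4\eta}\|x_{t+1}-x_t\|^2+\frac\eta2\|v_t-\nabla f(x_t)\|^2.$$

Summing and applying (9),

$$\sum_{t<T}E\|\nabla f(x_t)\|^2\le4AL\Delta-2A^2L^2S+A^2(L^2S+T\nu^2)\le T\epsilon/4.$$

The final broadcast has mean-squared error at most $\nu^2/(1+L^2)\le\epsilon$. Hence $E\|\nabla f(\hat x_i)\|^2\le\epsilon/2+2\nu^2\le\epsilon$. ■

**Proof of Proposition 1.** A successful round now yields averages at two points. Merge (A) and (B), and replace $1-(1-p)^{j-a_i+1}$ in (3) by $1$. The means in (13) are unchanged, and now $\sum_jE[Y_l^2]\le p^{-2}$. Drop (C), recompute $R_i$ together with $H_i$ in Step 3, and use $\pi_i=q$.

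The fractions in (15) and (16) become $r^2/(kp^2)$ and $r^2/(kq)$. Both are bounded for $q=\min\{1/2,\kappa/k+k^{-1/2}\}$. Count the slots as before, and apply Lemma 2 with $k=m$. ■

### B. Proof of Lemma 3

Auxiliary symbols in this section are local to it. We build a chain of $T$ hidden vectors that must be learned in order. We then add smooth node-specific perturbations, which mask the next vector from every node that has not already queried nearby.

**Step 1: the chain.** Fix three $C^\infty$ functions on $\mathbb R$:

- $\psi$ takes values in $[0,1]$, equals $1$ on $[-1,1]$, vanishes outside $(-2,2)$, and has $|\psi'|\le2$.
- $\Gamma$ is nondecreasing, equals $0$ on $(-\infty,0]$, and equals $1$ on $[1,\infty)$.
- $\Psi$ is nondecreasing, vanishes on $(-\infty,0]$, has $\Psi'=1$ on $[1,2]$, and is constant on $[3,\infty)$.

The variables are a clock $y\in\mathbb R$, a register $z\in\mathbb R^n$, and blocks $x_1,\dots,x_T\in\mathbb R^n$. Let $u_1,\dots,u_T\in\mathbb R^n$ have norms in $[0.99,1.01]$. Put

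$$\varrho(x)=\sqrt{1+\|x\|^2},\qquad P_\ell(z)=\psi\Big(\frac{\|z\|}{6\ell}\Big)z.$$

Then $\|P_\ell\|\le12\ell$, and its Jacobian satisfies $\|P_\ell'\|\le5$. For $1\le t\le T$, define

$$d_t(x_t)=\langle u_t,x_t\rangle-\tfrac12\varrho(x_t),\qquad a_t=\Gamma(d_t-1),\qquad\phi_t=\psi(4(y-t)),$$

$$\mu_t=8\big[a_{t+1}u_t+(1-a_{t+1})\phi_tP_1(z)\big],$$

with $a_0=1$ and $a_{T+1}=0$. Each $d_t$ is concave, and $0.49\le\|\nabla d_t\|\le1.51$. Set

$$W=\int_0^y\big(2\Gamma(2\omega-\tfrac32)-1\big)\,d\omega-2\sum_{t=1}^Ta_t\int_{-\infty}^{y-t}\psi(2\omega-\tfrac12)\,d\omega,$$

$$F=\sum_t\varrho(x_t-\mu_t)+B\Big[\frac{\|z\|^2}2-\sum_t\phi_ta_{t-1}\langle u_t,P_1(z)\rangle\Big]+B^2W-B^3\sum_t\Psi(d_t),\tag{17}$$

where $B$ is a large absolute constant.

Each summand has a bounded Hessian and involves at most two consecutive blocks. Near any point, only a bounded number of summands depend on $(y,z)$. Also $F(0)=T$, $W\ge-2-4T$, and $\Psi$ is bounded. Therefore

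$$\|\nabla^2F\|\le C,\qquad F\ge F(0)-CT+\tfrac12\|z\|^2.\tag{18}$$

*Claim: if $d_T\le0$, then $\|\nabla F\|>1/2$.*

Suppose instead that $d_T\le0$ and $\|\nabla F\|\le1/2$. The implied constants in this argument do not depend on $B$.

If $d_t\in[1,2]$, the last term of (17) contributes a vector of norm at least $0.49B^3$ to $\nabla_{x_t}F$. The other terms contribute $O(B^2)$, so this is impossible for large $B$. Hence every $a_t$ is $0$ or $1$ and is locally constant, and

$$\nabla_{x_t}F=\nabla\varrho(x_t-\mu_t)-B^3\Psi'(d_t)\nabla d_t.$$

We next show that

$$\|\mu_t-8u_t\|\le0.8\quad\Longrightarrow\quad a_t=1.\tag{19}$$

Direct evaluation gives $d_t(8u_t)\ge3.76$, so $d_t(\mu_t)\ge2.5$. If $a_t=0$, then $d_t(x_t)<1$. This forces $\|\mu_t-x_t\|\ge0.99$ and, by concavity, $\langle\nabla d_t(x_t),\mu_t-x_t\rangle>0$. The derivative of $F$ in the unit direction of $\mu_t-x_t$ is then at most $-\|\nabla\varrho(x_t-\mu_t)\|\le-0.7$. This contradiction proves (19).

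In particular, $a_{t+1}=1$ implies $a_t=1$. Since $a_T=0$, there is $k\in\{1,\dots,T\}$ such that $a_t=1$ exactly for $t<k$.

The intervals $[t-\frac14,t+\frac34]$, for $1\le t<k$, cover $(\frac34,k-\frac14]$. It follows that $\partial_yW\le-1$ for $y\le k-\frac14$. Also $\partial_yW=1$ for $y\ge k+\frac14$. The other terms contribute $O(B)$ to $\partial_yF$. Hence $|y-k|<\frac14$ and $\phi_k=1$.

Finally, $\nabla_zF=B(z-P_1'(z)^\top u_k)+O(1)$, so $\|z-P_1'(z)^\top u_k\|\le0.1$. Thus $\|z\|<6$, where $P_1$ is the identity. We obtain $\|z-u_k\|\le0.1$ and $\mu_k=8z$. By (19), $a_k=1$. This contradiction proves the claim. From now on $B$ is fixed.

**Step 2: the instance.** Put $\beta=\min\{s_G,\sqrt m\,s_g^{1/4}\}$, so that $b=s_g+\beta$. Let $\alpha\in(0,1)$ be a small absolute constant. For $j\ge0$, define

$$A_j=3^j\sqrt{s_g},\qquad\ell_j=2\cdot4^j\sqrt{s_g}.$$

The *levels* are the integers $j\ge0$ with $A_j^2\le\alpha\beta$. If there are none, then $b\le Cs_g$. Otherwise let $J$ be the largest. In that case $s_g\le\beta$, which implies $s_g\le m^{2/3}$, and so

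$$\beta\le m,\qquad A_J^{-2}\le\frac{18}{\alpha b},\qquad b^2\le4m\sqrt{s_g}.\tag{20}$$

Give node $i$ the function $F+\Phi_i$, where

$$\Phi_i(y,z)=\sum_{\text{levels }j}\ \sum_{k=0}^TA_j\,\psi(y/\ell_j-k)\,\langle\zeta_{ijk},P_{\ell_j}(z)\rangle.$$

Draw all $u_t$ and $\zeta_{ijk}$ independently from $\mathcal N(0,I_n/n)$. Let $\mathcal E$ be the event that all their norms lie in $[0.99,1.01]$ and that $\|\frac1m\sum_i\zeta_{ijk}\|\le1.01/\sqrt m$ for all $j,k$. Then $\Pr(\mathcal E)\to1$ as $n\to\infty$.

At any point, at most four terms per level are nonzero. On $\mathcal E$, level $j$ therefore has gradient $O(A_j)$ and Hessian $O(A_j/\ell_j)=O((3/4)^j)$. Put $\bar\Phi=\frac1m\sum_i\Phi_i$. With constants independent of $\alpha$, and for $\alpha$ small,

$$\|\nabla^2\Phi_i\|\le C,\qquad\|\nabla\Phi_i\|^2\le C\alpha\beta\le s_G/64,\qquad\|\nabla\bar\Phi\|\le C\sqrt\alpha\le\tfrac14.$$

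Since $\bar\Phi(y,0)=0$, we have $|\bar\Phi|\le\|z\|/4$. By (18), the initial gap of $F+\bar\Phi$ is at most $CT$.

Let $L_0$ be an absolute bound on the Hessians of the $F+\Phi_i$, and put $\lambda=8\sqrt\epsilon$. Define

$$f_i(X)=\frac{\lambda^2L_0}{L}\,(F+\Phi_i)\Big(\frac{LX}{L_0\lambda}\Big),\qquad T=\lfloor c\Lambda\rfloor\ge1.$$

The oracle adds $\sigma_g\xi$ to the register component of the gradient, with a fresh $\xi\sim\mathcal N(0,I_n/n)$. On $\mathcal E$, Assumptions 1–3 hold, and the claim gives

$$d_T\le0\quad\Longrightarrow\quad\|\nabla f\|^2\ge4\epsilon.\tag{21}$$

We continue in the unscaled variables. There the oracle noise is $\varsigma\xi$, with $\varsigma^2=(s_g-1)/64$.

**Step 3: a truncated experiment.** Run the algorithm for $K_0$ slots, where $K_0$ does not depend on $n$. If it stops earlier, let the remaining slots pass without queries.

We maintain a *frontier* $t$, initially $1$. Queries are answered as if $a_{t'}$ and $\Psi(d_{t'})$ were identically zero for all $t'\ge t$. The answer is the true one whenever $d_{t'}\le0$ for all $t'\ge t$.

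Call level $j$ *fresh* for $(i,t)$ if node $i$ has so far made no query with $|y-t|<3\ell_j$. Define the *price* $\rho_i(t)$ to be $A_j^{-2}$ for the largest fresh level $j$, and $1/s_g$ if no level is fresh. Prices never decrease over time.

In each slot, every available node pays the frontier its price, evaluated at the start of the slot. Put $\delta=1/(4608B^2)$. If at the end of a slot the total paid to $t$ exceeds $\delta$, then $u_t$ is revealed and the frontier moves to $t+1$. The experiment *finishes* if the frontier reaches $T+1$.

Let $Z$ be the matrix whose columns are all the $u_t$, all the $\zeta_{ijk}$, and one oracle noise vector for each node and slot. Consider a query by node $i$ at frontier $t$. Its answer is determined by the query, by $u_1,\dots,u_{t-1}$, by $Z^\top z$, and by

$$Zw=-B\phi_ta_{t-1}\psi\Big(\frac{\|z\|}6\Big)u_t+\sum_{j,k}A_j\psi\Big(\frac y{\ell_j}-k\Big)\psi\Big(\frac{\|z\|}{6\ell_j}\Big)\zeta_{ijk}+\varsigma\xi.\tag{22}$$

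This equation defines the coefficient vector $w$, which is known when the query is made. We add both $Z^\top z$ and $Zw$ to the history.

The history thus consists of adaptively chosen linear measurements of a Gaussian matrix. Condition on them one at a time. Given the history, $Z$ is its conditional mean plus a matrix distributed as $\Pi\tilde Z\Pi'$, where:

- $\tilde Z$ is an independent copy of $Z$;
- $\Pi$ projects onto the orthogonal complement of the queried vectors $z$;
- $\Pi'$ projects onto the orthogonal complement of all past $w$ and of $e_1,\dots,e_{t-1}$, where $e_{t'}$ is the coordinate vector of column $u_{t'}$.

Hence $u_{t'}$ has conditional covariance $\|\Pi'e_{t'}\|^2\,\Pi/n$.

**Step 4: the frontier stays hidden.** We show that, between slots and until the experiment finishes,

$$\|\Pi'e_{t'}\|^2\ge0.9\qquad\text{for all }t'\ge t.\tag{23}$$

For $t'>t$ the left side is $1$. For $t'=t$, it suffices to find $\varphi$ in the range of $\Pi'$ with $\langle\varphi,e_t\rangle=1$ and $\|\varphi\|^2\le10/9$. Start from $\varphi=e_t$.

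Call a past query *informative* if $\langle w,e_t\rangle\ne0$. Such a query was made at the current frontier. It has $|y-t|<\frac12$, $\|z\|<12$ and $|\langle w,e_t\rangle|\le B$. For each node $i$ that has made one, modify $\varphi$ in two ways.

(a) Suppose that some level was fresh at the node's first informative query. Let $j$ be the largest such level, and let $k$ be an integer nearest to $t/\ell_j$. The coefficient of $\zeta_{ijk}$ in (22) is $A_j$ for this query. By freshness, it is $0$ for all earlier queries. Set the $\zeta_{ijk}$-coordinate of $\varphi$ to $-\langle w,e_t\rangle/A_j$. This makes $\varphi$ orthogonal to this $w$, and adds at most $B^2$ times the price paid to $\|\varphi\|^2$.

(b) Consider every later query of node $i$, and also its first informative query if no level was fresh then. Each of these paid $1/s_g$ to the current frontier. If there is any such query, then $1/s_g\le\delta\le\frac12$, so $\varsigma^2\ge s_g/128$. After (a), the inner product of its $w$ with $\varphi$ is at most $2B$ in absolute value. Cancel this using the coordinate of that query's own oracle noise. Doing so adds at most $4B^2/\varsigma^2\le512B^2/s_g$ to $\|\varphi\|^2$.

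The vector $\varphi$ is now orthogonal to every past $w$ and to $e_1,\dots,e_{t-1}$. The frontier has been paid at most $\delta$, so $\|\varphi\|^2\le1+512B^2\delta=10/9$. This proves (23).

Now consider a new query, or the output, and an index $t'\ge t$. Project $u_{t'}$ onto the orthogonal complement of $x_{t'}$ and of all past $z$. If $d_{t'}>0$ and $\mathcal E$ holds, this projection has squared norm at most $1.01^2-\frac14<0.78$.

By (23), the projection is conditionally an isotropic Gaussian of dimension at least $n-mK_0-1$, with variance at least $0.9/n$ per coordinate. Shifting a centered Gaussian cannot increase the probability of a centered ball [16]. The event above therefore has probability at most

$$\Pr\{0.9\,\chi^2_{n-mK_0-1}\le0.78\,n\},$$

which tends to $0$ as $n\to\infty$. Take a union bound over queries, output times and indices. With probability $1-o(1)$, the true and truncated experiments agree until the latter finishes, and any output made before then has $d_T\le0$.

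**Step 5: the frontier moves slowly.** Let $\alpha'\le1/20$ be a small absolute constant, and take

$$K_0=\max\big\{T-1,\ \lfloor\alpha'Tb/(m\theta)\rfloor\big\}.$$

We show that the experiment finishes within $K_0$ slots with probability at most $0.1$. If $K_0=T-1$ it cannot finish, since the frontier moves at most once per slot. So assume that $m\theta K_0\le\alpha'Tb$. By Markov's inequality, the number $Q$ of queries exceeds $Tb$ with probability at most $0.05$.

Define the *load* of $t$ as $\bar\rho(t)=\frac1m\sum_i\rho_i(t)$. If levels exist, then

$$\rho_i(t)\le A_J^{-2}+\sum_{j=0}^J9A_j^{-2}\,\mathbf 1\{j\text{ is not fresh for }(i,t)\}.$$

One query destroys the freshness of level $j$ for at most $7\ell_j$ pairs $(i,t)$. When $Q\le Tb$, (20) therefore gives

$$\sum_{t=1}^T\bar\rho(t)\le\frac T{A_J^2}+\frac{63Q}{m}\sum_j\frac{\ell_j}{A_j^2}\le\frac T{A_J^2}+\frac{CQ}{m\sqrt{s_g}}\le\frac{C_1T}{b},\tag{24}$$

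where $C_1$ is an absolute constant independent of $\alpha'$. If there are no levels, the final bound holds because $\bar\rho(t)=1/s_g\le C/b$.

Call a slot *cheap* if the load of the frontier at its start is at most $2C_1/b$. This is decided before the slot's availability is drawn. The expected total payment in cheap slots is thus at most

$$K_0\,m\theta\cdot 2C_1/b\le2C_1\alpha'T.$$

Suppose that the experiment finishes and $Q\le Tb$. By (24), at least $T/2$ indices have final load at most $2C_1/b$. Loads never decrease, so every slot spent at those indices was cheap. The payments in cheap slots then exceed $\delta T/2$. By Markov's inequality, this has probability at most $4C_1\alpha'/\delta$, which is at most $0.05$ for small $\alpha'$.

**Step 6: conclusion.** Take $n$ large and condition on $\mathcal E$, so that the instance is admissible. By Steps 4 and 5 and by (21), with probability at least $0.85$, either $K>K_0$ or $\|\nabla f(\hat x)\|^2\ge4\epsilon$. The accuracy guarantee bounds the probability of the second event by $1/4$. Hence $\Pr\{K>K_0\}\ge0.6$, and on some admissible instance

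$$E[K]\ge0.6\,(K_0+1)\ge0.6\max\Big\{T,\frac{\alpha'Tb}{m\theta}\Big\}\ge c\,\Lambda\Big(1+\frac b{m\theta}\Big).\qquad■$$
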